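# Efficient Change-plane Estimation in Functional Response Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change-plane model splits a population into two subgroups by a hyperplane. For quantile regression with a functional response, Guan, Li, Liu and You (2025a) state that a smoothed estimator of the hyperplane is asymptotically normal, at a rate slower than $n^{-3/4}$. We construct an estimator that converges at rate $n^{-1}$ and attains the exact local asymptotic minimax mean squared error, with no model for the dependence within a curve. It comes with asymptotically exact confidence regions of radius $O_p(n^{-1})$, and the functional coefficients are estimated as if the subgroups were known. Unlike in the scalar case, the minimax constant can exceed the risk of an oracle who knows the error law. We also show that no regular estimator is asymptotically normal at rate $n^{-1}$, and that the smoothed estimator is in general biased at the order of its bandwidth.

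## 1 Introduction

Regression models for curves usually impose one set of coefficient functions on all individuals. A change plane relaxes this by letting a linear score of the covariates choose between two sets. Guan et al. (2025a), henceforth GLLY, introduced the quantile model

$$Q_{y(s)}(\tau\mid x,z)=x^T\beta(s)+\tilde x^T\theta(s)\,I(z_1+z_2^T\gamma\ge0),\qquad s\in[0,1].\tag{1}$$

Here $\tilde x$ is a subvector of $x$, the grouping parameter is $\gamma\in\mathbb R^q$, and $n$ independent curves are recorded at $m$ common points. Guan et al. (2025b) treat the corresponding mean model.

GLLY smooth the indicator with a bandwidth $h$. Their main result, Theorem 2, states that the estimators of $\alpha=(\beta^T,\theta^T)^T$ and $\gamma$ are asymptotically normal and independent, at rates $n^{-1/2}$ and $(h/n)^{1/2}$. It requires $nh^2\to\infty$, so the second rate is slower than $n^{-3/4}$.

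More is known for scalar responses. Mukherjee et al. (2020) weakened the bandwidth condition of Seo and Linton (2007) to $nh\to\infty$ for smoothed least squares. Ohnishi and Li (2026) studied a smoothed posterior under Gaussian errors and found that its boundary keeps a smoothing shift. Yu and Fan (2021) and Kang et al. (2022) obtained the rate $n^{-1}$ and Poisson-type limits for unsmoothed least squares. For a single threshold variable, Yu (2012) showed that Bayes estimators are efficient. Yu (2015) then proved that the parametric and semiparametric bounds coincide, and attained them by estimating the error density. Yu and Fan (2021) carried the resulting posterior interval over to planes. These last two papers are the closest to ours.

Three obstacles prevent a direct extension to curves. The error has no Lebesgue density. The laws of a curve in the two subgroups may be mutually singular. Even within one subgroup, the laws at nearby covariate values may be mutually singular.

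We make three contributions. First, under weaker conditions on the errors than those of GLLY, we obtain a limit law at rate $n^{-1}$ for $\gamma$ and exact asymptotic coverage (Theorem 1). The Gaussian limit for $\alpha$ and the asymptotic independence are retained (Theorem 2). Second, neither the rate nor the constant can be improved (Theorem 3), and the equality of the parametric and semiparametric bounds can fail for curves (Proposition 1). Third, the statement of GLLY about $\gamma$ needs a symmetry condition that they do not impose. Without it, the error of their estimator is at least of order $h$ (Theorem 4).

Several ideas are borrowed. Posterior means in shift problems go back to Pitman (1939), and we analyse them in the manner of Ibragimov and Has'minskii (1981). Chernozhukov and Hong (2004) used posterior quantiles for nonregular inference. Training on a vanishing fraction of the sample follows Bickel (1982). Likelihood ratios learned by classification appear in change-point work such as Hore and Ramdas (2026). Liu, Li and Morris (2020) studied the interpolation of pointwise quantile regressions.

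Section 2 gives the estimator and its limit theory. Section 3 treats optimality and the smoothed estimator, and Section 4 concludes. The supplementary material at the end contains all proofs.

## 2 Estimation procedure

Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. Write the predictors as $v=(z_1,w)$, where $w$ collects all of them except $z_1$. Put

$$g_\gamma=I(z_1+z_2^T\gamma\ge0),\qquad W_\gamma=(x^T,\tilde x^Tg_\gamma)^T.$$

The grid consists of the first $m$ terms of a sequence $s_1,s_2,\dots$, on which we condition if it is random. The number $m=m_n$ is nondecreasing with limit $m_\infty\le\infty$, so scalar and multivariate responses are included. Let $Y=(y(s_j))_{j\le m_\infty}$ and $\xi=(w,Y)$.

### 2.1 Algorithm

We learn which subgroup a curve near the plane resembles, and use these probabilities as a likelihood. Set

$$n_0=\lceil n/\log n\rceil,\qquad b=n^{-1/4},\qquad\varepsilon=n^{-1/8},\qquad k=\lceil(\log n)^{1/3}\rceil .$$

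**Step 1 (pilot).** Obtain $\tilde\gamma$ by minimizing $\sum_{i\le n_0}\sum_{j\le m}\rho_\tau(y_i(s_j)-W_{i,\gamma}^Ta_j)$ over $a_1,\dots,a_m$ and $\gamma$ in the parameter set $\Theta$.

**Step 2 (classification).** Cut each coordinate of $w$, and each $y(s_j)$ with $j\le\min(k,m)$, at the points $l2^{-k}$, $|l|\le k2^k$, into right-closed intervals. This gives a partition $\mathcal A_n$ of the range of $\xi$. For $A\in\mathcal A_n$ and $g\in\{0,1\}$ let

$$N_g(A)=\#\{i\le n_0:\ \xi_i\in A,\ |z_{1i}+z_{2i}^T\tilde\gamma|\le b,\ g_{i,\tilde\gamma}=g\}.$$

On $A$ set $\tilde p_g=N_g(A)/\{N_0(A)+N_1(A)\}$, with $0/0=1/2$.

**Step 3 (grouping parameter).** Let $\hat\Pi$ be the distribution with density proportional to

$$I(|\gamma-\tilde\gamma|\le b)\prod_{i>n_0}\{\tilde p_{g_{i,\gamma}}(\xi_i)+\varepsilon\}.$$

The estimator $\hat\gamma$ is the mean of $\hat\Pi$.

**Step 4 (coefficients).** Let $\hat\alpha_j$ minimize $\sum_{i\le n}\rho_\tau(y_i(s_j)-W_{i,\hat\gamma}^Ta)$.

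To estimate $\alpha$ between grid points, let $r\ge1$ be an integer and let $\delta_m$ be the largest gap that the grid leaves in $[0,1]$. Take a subinterval of length $2r\delta_m$ containing $s$, split it into $2r$ equal parts, and choose a grid point from every second part. Lagrange interpolation at these $r$ points gives $\hat\alpha(s)=\sum_j\omega_j(s)\hat\alpha_j$, with $|\omega_j(s)|\le(2r)^{r-1}$.

### 2.2 Properties of subgroup identification

Let $(\alpha_0,\gamma_0)$ be the true parameter. Put $\Delta_j=\tilde x^T\theta_0(s_j)$ and $U=z_1+z_2^T\gamma_0$, and identify $v$ with $(U,w)$. Let $K_g(\cdot\mid u,w)$ be the law of $Y$ in subgroup $g$. Both kernels are specified for all $v$, so that $\gamma$ can be varied. Under the model $(\gamma,K)$, we draw $v$ and then draw $Y$ from $K_{g_\gamma}(\cdot\mid v)$.

The assumptions involve a constant $L\ge1$ and functions $\phi_j(w)\in[0,L]$.

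**Assumption 1.**

(i) The quantities $|x|$, $|z_2|$ and $\sup_s|\alpha_0(s)|$ are at most $L$. The point $\gamma_0$ is interior to the compact set $\Theta$, and $\log m=O(\log n)$. Given $w$, the index $U$ has a density $f(u\mid w)\le L$ with $|f(u\mid w)-f(0\mid w)|\le L|u|$.

(ii) Let $\mathcal D_g=\{g_\gamma=g\text{ for all }\gamma\in\Theta\}$. For all $j$ and $g$, the eigenvalues of $E[\phi_jxx^TI_{\mathcal D_g}]$ are at least $1/L$.

(iii) For large $n$ and all $\gamma\in\Theta$,
$$\frac1m\sum_{j\le m}E[\phi_j\Delta_j^2|g_\gamma-g_{\gamma_0}|]\ge|\gamma-\gamma_0|/L .$$

**Assumption 2.**

(i) Under $K_g(\cdot\mid v)$, the error $y(s_j)-x^T\beta_0(s_j)-g\Delta_j$ has $\tau$-th quantile zero. Its density is bounded by $L$, is $L$-Lipschitz, and is at least $\phi_j(w)$ at zero.

(ii) Under $K_g(\cdot\mid u,w)$, the joint distribution function of any $l$ coordinates of $Y$ is $Ll$-Lipschitz in $u$.

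Assumption 2 imposes no moments and no restriction on dependence within a curve. The error law may vary with $z_1$ and between the subgroups, both of which GLLY exclude.

Two conditions of GLLY need interpretation. Their Assumption 1(i) asks for bounded predictors together with an everywhere positive density of $z_1$. Their Assumption 1(iv) asks for positive definiteness of a matrix that has a zero block when $U<0$. We read these as boundedness of $(x,z_2)$ and uniform positive definiteness of $E[f_e(0,s\mid v)xx^T\mid z]$, where $f_e$ is the error density. In particular, $z_1$ is then not a regressor.

So read, their conditions imply ours for almost every grid, provided that $m$ grows at most polynomially. Take $\phi_j=f_e(0,s_j\mid w)$. Only Assumption 1(iii) needs an argument. With $t=\gamma-\gamma_0$, its left side is at least
$$\frac1{L|t|m}\sum_jE[\phi_j\Delta_j^2(z_2^Tt)^2f(0\mid w)]-O(|t|^2).$$
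This is at least a multiple of $|t|$ for small $t$, because their matrix $\mathbb Q(\tau)$ is positive definite. The left side also increases along rays from $\gamma_0$, which extends the bound to $\Theta$.

The limit law depends on the boundary measures

$$\mu_g(d\xi)=f(0\mid w)\,P_w(dw)\,K_g(dY\mid0,w),\qquad\mu=\mu_0+\mu_1,\qquad p_g=d\mu_g/d\mu .$$

Let $\mathcal N$ be a Poisson process of points $(u,\xi)$ with intensity $du\,\mu_{I(u\ge0)}(d\xi)$. For $t\in\mathbb R^q$ define

$$Z(t)=\prod_{(u,\xi)\in\mathcal N}\frac{p_{I(u+z_2^Tt\ge0)}(\xi)}{p_{I(u\ge0)}(\xi)},\qquad\pi=\frac Z{\int Z},\qquad T=\int t\,\pi(t)\,dt,\qquad\Gamma=E\,TT^T.\tag{2}$$

The proofs show that these are well defined.

Let $\mathcal P_n(M)$ be the set of models $(\gamma,K')$ such that $|\gamma-\gamma_0|\le M/n$ and $K'$ satisfies Assumption 2 and agrees with $K$ at $u=0$. The law of $v$ and the function $\alpha_0$ are held fixed.

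**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $M$, and let the data follow any sequence $(\gamma_n,K_n)\in\mathcal P_n(M)$, for instance the fixed model $(\gamma_0,K)$.*

*(i) $n(\hat\gamma-\gamma_n)\overset d\to T$. All moments converge to finite limits, and $ET=0$.*

*(ii) For each nonzero $\nu\in\mathbb R^q$, the variable $\hat\Pi(\nu^T\gamma\le\nu^T\gamma_n)$ is asymptotically uniform on $(0,1)$.*

*(iii) For $\zeta\in(0,1)$, the ball centred at $\hat\gamma$ with $\hat\Pi$-mass $1-\zeta$ has radius $O_p(n^{-1})$. It contains $\gamma_n$ with probability tending to $1-\zeta$.*

**Remark 1.** The purpose of smoothing is to obtain a standard limit for inference. Part (ii) provides one at rate $n^{-1}$: quantiles of $\hat\Pi$ are asymptotically exact confidence limits.

**Remark 2.** If $\mu_0\perp\mu_1$, then $Z$ is the indicator of a random polytope and $T$ is its centroid, just as if the subgroup labels were observed. For $q=1$ and $z_2=1$ this gives $\Gamma=1/\{2f_U(0)^2\}$, where $f_U$ is the density of $U$, however small the fixed jump is. By the Cameron–Martin theorem, this case occurs on a dense grid when the errors are continuous Gaussian processes independent of $v$ and $\tilde x^T\theta_0$ lies almost surely outside their Cameron–Martin space. Delaigle and Hall (2012) describe the same effect in classification.

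For the coefficients, put $W=W_{\gamma_0}$, $e(s)=y(s)-W^T\alpha_0(s)$ and $H(s)=E[f_e(0,s\mid v)WW^T]$. Define

$$\mathbb G_n(s)=n^{-1/2}\sum_{i\le n}H(s)^{-1}W_i\{\tau-I(e_i(s)\le0)\},\qquad\Sigma(s,s')=E\,\mathbb G_n(s)\mathbb G_n(s')^T .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the data follow $(\gamma_0,K)$.*

*(i) The number of individuals misclassified by $\hat\gamma$ is $O_p(1)$, and*
$$\max_{j\le m}\big|\sqrt n\{\hat\alpha_j-\alpha_0(s_j)\}-\mathbb G_n(s_j)\big|=o_p(1).$$

*(ii) Suppose also that the components of $\alpha_0$ lie in the Sobolev space of order $r$, that $n\delta_m^{2r-1}=O(1)$, and that $\Sigma$ is defined and continuous on $[0,1]^2$. Then*
$$\sup_s\Big|\sqrt n\{\hat\alpha(s)-\alpha_0(s)\}-\sum_j\omega_j(s)\mathbb G_n(s_j)\Big|=o_p(1).$$
*The finite-dimensional distributions of $\sqrt n(\hat\alpha-\alpha_0)$ converge to those of a centred Gaussian process with covariance $\Sigma$. The convergence is joint with that of $n(\hat\gamma-\gamma_0)$, and the two limits are independent.*

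**Remark 3.** GLLY do not state a condition on $\delta_m$. Root-$n$ accuracy uniformly in $s$ and over a Sobolev ball requires ours, because a bump of height of order $\delta_m^{r-1/2}$ fits in the largest gap. Theorem 1 needs neither this condition nor smoothness of $\alpha_0$.

## 3 Efficiency

### 3.1 The minimax bound

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $x$ be a function of $w$. For every $\nu\in\mathbb R^q$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\mathcal P_n(M)}n^2E\{\nu^T(\check\gamma-\gamma)\}^2=\nu^T\Gamma\nu,$$
*where the infimum is over all estimators. The maximal risk of $\hat\gamma$ converges to $\nu^T\Gamma\nu$ for every $M$. If the kernels do not depend on $u$, as in GLLY, the same bound holds when $K$ is known.*

*(ii) Suppose that $\check\gamma$ is regular, meaning that under $(\gamma_0+t/n,K)$ the error $n(\check\gamma-\gamma_0)-t$ has a limit $S$ whose law does not depend on $t$. Then for all unit vectors $\nu$ and all $a>0$,*
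$$P(|\nu^TS|\ge a)\ge\tfrac12e^{-2L^2a}.$$
*In particular, $S$ is not normal.*

The bound in (i) is local in $K$ as well as in $\gamma$: its proof changes each finite-dimensional distribution function by only $O(n^{-1})$. For curves, such a change can remove a great deal of information.

**Proposition 1.** *Let $\tau=1/2$, $x=\tilde x=z_2=1$, $\gamma_0=0$ and $\Theta=[-1,1]$. Let $z_1$ be standard normal, with density $f_0$ at zero. For a constant $\theta\in(0,1]$ and an independent Brownian motion $\mathbb B$, let the curves in subgroup $g$ be*
$$y(s)=\theta g+(1+\tfrac12g\sin z_1)\,\mathbb B(1+s).$$
*Use equispaced dyadic grids, including the endpoints, with $m\asymp n^3$. Then Assumptions 1 and 2 hold and $\Gamma\ge2f_0^{-2}\theta^{-4}$. When $K$ is known, the local asymptotic minimax risk is at most $f_0^{-2}$.*

The ratio of the semiparametric bound to the oracle bound can therefore be arbitrarily large. The estimator $\hat\gamma$ attains the semiparametric bound whether or not the two agree.

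### 3.2 The smoothed estimator

Let $G$ be a continuous distribution function, symmetric about zero and with finite mean. Define

$$\mathcal L_h(\alpha,\gamma)=\frac1{nm}\sum_{i,j}\rho_\tau\Big(y_i(s_j)-x_i^T\beta(s_j)-\tilde x_i^T\theta(s_j)\,G\Big(\frac{z_{1i}+z_{2i}^T\gamma}h\Big)\Big).$$

The estimator $(\hat\alpha_h,\hat\gamma_h)$ of GLLY minimizes $\mathcal L_h+\lambda J(\alpha)/2$, where $J\ge0$ is a roughness penalty with $J(\alpha_0)<\infty$. Let $F_j(\cdot\mid v)$ be the distribution function of $e(s_j)$, and put

$$\Omega_j(d)=E[\rho_\tau(e(s_j)-d)-\rho_\tau(e(s_j))\mid v]=\int_0^d\{F_j(u\mid v)-\tau\}\,du .$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, that $x$ is a function of $w$, and that the errors are independent of $z_1$ given $w$. Let $h\to0$, $nh\to\infty$ and $\lambda\to0$. Assume that*
$$B=\lim_n\frac1m\sum_{j\le m}E\big[f(0\mid w)\{\Omega_j(\Delta_j/2)-\Omega_j(-\Delta_j/2)\}z_2\big]$$
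*exists and is nonzero. Then $P(|\hat\gamma_h-\gamma_0|\le c_0h)\to0$ for some $c_0>0$. Consequently $\sqrt{n/h}\,|\hat\gamma_h-\gamma_0|\to\infty$ in probability.*

**Remark 4.** Take $x=\tilde x=z_2=1$, $\theta_0\equiv1$ and $z_1$ normal. Let the errors be Gaussian with unit variance and any correlation, independent of $z_1$. With $z_\tau=\Phi^{-1}(\tau)$,
$$B=f_U(0)\int_0^{1/2}\{\Phi(z_\tau+u)+\Phi(z_\tau-u)-2\tau\}\,du .$$
For $\tau\ne1/2$ the integrand vanishes at zero and is strictly monotone, so $B\ne0$. The conclusions about $\gamma$ in Theorems 1 and 2 of GLLY thus fail in this example. With their bandwidths, the error is of larger order than $n^{-1/2}$.

The vector $B$ does vanish when $\tilde x$ is symmetric about zero and independent of $(z,e)$. This appears to be the design of their simulations.

## 4 Conclusion

The grouping parameter in model (1) can be estimated at rate $n^{-1}$, with the smallest possible asymptotic mean squared error and with asymptotically exact confidence regions. The results concern fixed dimension and a fixed jump, and we make no efficiency claim for $\hat\alpha$.

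The histogram in Step 2 requires no structure on the curves, but it may approach the optimal constant slowly. We have not studied its finite-sample behaviour. Better classifiers and shrinking jumps are natural next questions.

## SUPPLEMENTARY MATERIAL

Unless stated otherwise, the data follow $(\gamma_n,K_n)\in\mathcal P_n(M)$ and $n$ is large. The positive constants $c,C$ do not depend on $n$, $j$ or the chosen sequence. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $\eta_n=n^{-1/2}\log^2n$, and $\|\cdot\|$ denotes the total variation norm.

Besides the Hoeffding, Bernstein and bounded-difference inequalities, we use three standard facts.

* **(F1)** Over a uniformly bounded VC-subgraph class, the empirical mean of $N$ observations has expected maximal deviation at most $CN^{-1/2}$. Here $C$ depends only on the bound and the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).
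* **(F2)** A Poisson process with intensity $\Lambda$ satisfies $E\prod(1+\varphi)=\exp\int\varphi\,d\Lambda$ for integrable $\varphi\ge-1$. If $\Lambda$ is finite and $0\le p\le1$, the process with intensity $p\,d\Lambda$ has density $e^{\int(1-p)d\Lambda}\prod p$ with respect to it.
* **(F3)** From $N$ i.i.d. points, keep those in a set of probability $O(1/N)$. The total variation distance between this process and a Poisson process is at most $O(1/N)$ plus a constant times the distance between their intensities.

See Reiss (1993) for (F2) and (F3).

### S.1 The pilot estimator

The function $\chi(u)=u^2/(1+u)$ is increasing and convex on $[0,\infty)$, and $\chi(u+u')\le2\chi(u)+2\chi(u')$. For $a=(a_1,\dots,a_m)$ put $\bar a=m^{-1}\sum_j|a_j|$. With $e_{ij}=y_i(s_j)-W_{i,\gamma_n}^T\alpha_0(s_j)$, define

$$\mathbb M_N(a,\gamma)=\frac1{Nm}\sum_{i\le N}\sum_{j\le m}\big[\rho_\tau\big(y_i(s_j)-W_{i,\gamma}^T\{\alpha_0(s_j)+a_j\}\big)-\rho_\tau(e_{ij})\big].$$

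**Lemma 1.** *Let $N\in\{n_0,n\}$. W.o.p., for all $a$ and all $\gamma\in\Theta$,*
$$\mathbb M_N(a,\gamma)\ge c\chi(\bar a)+c|\gamma-\gamma_0|-C\eta_n(1+\bar a).$$
*Moreover, $|\tilde\gamma-\gamma_n|\le C\eta_n$ w.o.p.*

*Proof.* In either subgroup, the error density is at least $\phi_j/2$ on $|u|\le\phi_j/(2L)$. Hence
$$|F_j(u\mid v)-\tau|\ge\phi_j^2\min(|u|,1)/(4L),\qquad\Omega_j(d)\ge c\phi_j^2\chi(|d|).\tag{3}$$
Since $E|g_\gamma-g_{\gamma_0}|\le L^2|\gamma-\gamma_0|$, the Cauchy–Schwarz inequality shows that Assumption 1(ii)–(iii) remain true, with smaller lower bounds, when $\phi_j$ is replaced by $\phi_j^2$.

The $(i,j)$ summand of $\mathbb M_N$ has mean $E\Omega_j(d_j)$, where
$$d_j=W_\gamma^Ta_j+\Delta_j(g_\gamma-g_{\gamma_n}),\qquad|d_j|\le C(1+|a_j|).$$
Write $a_j=(a_j^\beta,a_j^\theta)$. Then $d_j=x^Ta_j^\beta$ on $\mathcal D_0$, and $d_j=x^Ta_j^\beta+\tilde x^Ta_j^\theta$ on $\mathcal D_1$. Thus $E\phi_j^2d_j^2\ge c|a_j|^2$, and so $E\Omega_j(d_j)\ge c\chi(|a_j|)$.

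Also, $\Delta_j^2|g_\gamma-g_{\gamma_n}|\le C\chi(|d_j|)+C\chi(|a_j|)$. Together with the previous bound, this gives
$$E\Omega_j(d_j)\ge cE[\phi_j^2\Delta_j^2|g_\gamma-g_{\gamma_n}|].$$
Average both bounds over $j$, and use Jensen's inequality and Assumption 1(iii):
$$E\mathbb M_N(a,\gamma)\ge c\chi(\bar a)+c|\gamma-\gamma_0|-C/n.$$

For fixed $j$, the summands divided by $1+|a_j|$ are uniformly bounded. Their subgraphs are fixed Boolean combinations of positivity sets of linear spaces of bounded dimension, so they form a VC-subgraph class. By (F1) and bounded differences, the maximal deviation exceeds $\eta_n$ with probability at most $\exp(-c\log^3n)$. A union bound over $j$ proves the first claim.

At the minimizer, $\mathbb M_{n_0}\le\mathbb M_{n_0}(0,\gamma_n)=0$. Since $\chi(u)\ge(1+u)/4$ for $u\ge1$, this forces $\bar a\le1$. The second claim follows. ∎

### S.2 The estimated likelihood ratio

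Let $U_{ni}=z_{1i}+z_{2i}^T\gamma_n$. The law of $(U_{ni},\xi_i)$ is $du\,\mu^{n,u}(d\xi)$, where
$$\mu^{n,u}(d\xi)=f(u'\mid w)P_w(dw)K_{n,I(u\ge0)}(dY\mid u',w),\qquad u'=u-z_2^T(\gamma_n-\gamma_0).$$
The partition has $e^{O(k^2)}=n^{o(1)}$ cells. Given $v$, each cell probability is a signed sum of at most $2^k$ values of distribution functions. On the $\sigma$-field $\mathcal F_n$ generated by $w$ and $\mathcal A_n$, Assumptions 1(i) and 2(ii) therefore give
$$\|\mu^{n,u}-\mu_{I(u\ge0)}\|_{\mathcal F_n}\le n^{o(1)}(|u|+n^{-1}).\tag{4}$$

Put $\ell_g=p_{1-g}/p_g$, which is defined $\mu_g$-almost everywhere, and
$$\hat\ell_g=(\tilde p_{1-g}+\varepsilon)/(\tilde p_g+\varepsilon)\le2/\varepsilon .$$

**Lemma 2.** *There are events $\mathcal E_n$, determined by the first $n_0$ curves and holding w.o.p., on which $|\tilde\gamma-\gamma_n|\le b/2$ and, uniformly,*
$$\int|\hat\ell_g^{1/2}-\ell_g^{1/2}|\,d\mu_g\to0,\qquad g=0,1.$$

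*Proof.* Let $\hat\mu_g(A)=N_g(A)/(n_0b)$. Define $\mu_g^*$ in the same way with $\gamma_n$ in place of $\tilde\gamma$. We bound three differences.

* On the event of Lemma 1, the two counts differ only through curves with $U_{ni}$ within $C\eta_n$ of $\{-b,0,b\}$. By Hoeffding's inequality, $\sum_A|\hat\mu_g(A)-\mu_g^*(A)|\le C\eta_n/b$ w.o.p.
* The variable $\sum_A|\mu_g^*(A)-E\mu_g^*(A)|$ has mean at most $\{L|\mathcal A_n|/(n_0b)\}^{1/2}$. By bounded differences, it exceeds its mean by at most $\eta_n/b$ w.o.p.
* By (4), $\sum_A|E\mu_g^*(A)-\mu_g(A)|\le n^{o(1)}b$.

Let $\mathcal E_n$ be the intersection of these events. On it,
$$\sum_A|\hat\mu_g(A)-\mu_g(A)|\le n^{-1/4+o(1)}=o(\varepsilon).$$

Fix any sequence of training samples in $\mathcal E_n$. Put $\hat\mu=\hat\mu_0+\hat\mu_1$, and let $\bar p_g=\mu_g(A)/\mu(A)$ on $A$. Then
$$\int|\tilde p_g-\bar p_g|\,d\mu\le\sum_A\big\{|\hat\mu(A)-\mu(A)|+|\hat\mu_g(A)-\mu_g(A)|\big\}=o(\varepsilon).$$
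The partitions are nested and generate the Borel $\sigma$-field, so $\bar p_g\to p_g$ in $L^1(\mu)$ by martingale convergence. Hence $\hat\ell_g\to\ell_g$ in $\mu_g$-measure. Finally,
$$\int\hat\ell_g\,d\mu_g\le2\int\frac{\bar p_g}{\tilde p_g+\varepsilon}\,d\mu\le2\|\mu\|+\frac2\varepsilon\int|\bar p_g-\tilde p_g|\,d\mu=O(1).$$
Thus $\hat\ell_g^{1/2}$ is uniformly integrable and converges in $L^1(\mu_g)$. ∎

### S.3 The posterior and its limit

In Lemmas 3 and 4 we condition on any sequence of training samples in $\mathcal E_n$. At a point $(u,\xi)$, write $g=I(u\ge0)$ and $\sigma_t=|I(u+z_2^Tt\ge0)-g|$. With $0^0=1$, we have $Z(t)=\prod_{\mathcal N}\ell_g^{\sigma_t}$. Define
$$\hat Z_n(t)=I(|\gamma_n+t/n-\tilde\gamma|\le b)\prod\hat\ell_g^{\,\sigma_t},$$
where the product is over the points $(nU_{ni},\xi_i)$ with $i>n_0$. Then $\hat\pi_n=\hat Z_n/\int\hat Z_n$ is the density of $n(\gamma-\gamma_n)$ under $\hat\Pi$. The indicator equals one for $|t|\le nb/2$ and zero for $|t|>2nb$.

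**Lemma 3.** *Let $\mathcal H(t)=\frac12\int|z_2^Tt|(\sqrt{p_1}-\sqrt{p_0})^2d\mu$. Then $EZ(t)^{1/2}=e^{-\mathcal H(t)}$ and $\mathcal H(t)\ge c|t|$. For every $R\ge0$,*
$$E\Big\{\int_{|t|>R}(1+|t|^2)\hat Z_n(t)\,dt\Big\}^{1/2}\le Ce^{-cR},\tag{5}$$
*and the same bound holds for $Z$.*

*Proof.* The measures $\mu_0$ and $\mu_1$ have the same $w$-marginal, and $\ell_g^{1/2}d\mu_g=\sqrt{p_0p_1}\,d\mu$. Integrating first in $u$ gives
$$\iint\sigma_t(\ell_g^{1/2}-1)\,d\mu_g\,du=\int|z_2^Tt|\big(\sqrt{p_0p_1}-\tfrac12\big)\,d\mu=-\mathcal H(t).$$
The first claim follows from (F2).

For the second, let $\vartheta(w)=\|K_1(\cdot\mid0,w)-K_0(\cdot\mid0,w)\|$. The event $\{y(s_j)\le x^T\beta_0(s_j)+\Delta_j\}$ has probability $\tau$ under $K_1(\cdot\mid v)$. By (3), its probability under $K_0(\cdot\mid v)$ differs from $\tau$ by at least $c\phi_j^2\Delta_j^2$. Assumption 2(ii) then gives
$$c\phi_j^2\Delta_j^2\le\vartheta(w)+2L|U|.$$
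Insert this in the $\phi_j^2$ version of Assumption 1(iii) at $\gamma=\gamma_0+\iota t$. Divide by $\iota$ and let $\iota\downarrow0$:
$$c|t|\le E[f(0\mid w)|z_2^Tt|\vartheta(w)]=\int|z_2^Tt|\,|p_1-p_0|\,d\mu\le C\{|t|\mathcal H(t)\}^{1/2}.$$
The last step is the Cauchy–Schwarz inequality. Hence $\mathcal H(t)\ge c|t|$.

To prove (5), fix $\kappa\in\mathbb Z^q$ and consider the unit cube centred at $\kappa$. For $t$ in this cube, $\sigma_t=\sigma_\kappa$ unless $|u+z_2^T\kappa|\le L\sqrt q$. Therefore $\ell_g^{\sigma_t/2}\le1+\varphi$, where
$$\varphi=\sigma_\kappa(\ell_g^{1/2}-1)+I(|u+z_2^T\kappa|\le L\sqrt q)(1+\ell_g^{1/2}).$$
The integral of $\varphi$ against the intensity of $\mathcal N$ is at most $C-\mathcal H(\kappa)$. By (F2), the supremum of $Z^{1/2}$ over the cube has mean at most $Ce^{-c|\kappa|}$.

For $\hat Z_n$, only $|\kappa|\le Cnb$ matters. Define $\hat\varphi$ with $\hat\ell_g$ in place of $\ell_g$. It is $\mathcal F_n$-measurable in $\xi$, is bounded by $C\varepsilon^{-1/2}$, and vanishes for $|u|>C(1+|\kappa|)$. By (4) and Lemma 2,
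$$nE\hat\varphi(nU_{ni},\xi_i)\le C-\mathcal H(\kappa)+(1+|\kappa|)\{n^{o(1)}b\varepsilon^{-1/2}+o(1)\}\le C-c|\kappa|.$$
The supremum of $\hat Z_n^{1/2}$ over the cube thus has mean at most $(1+E\hat\varphi)^{n-n_0}\le Ce^{-c|\kappa|}$. Sum over cubes, using subadditivity of the square root. ∎

Since $Z=1$ near the origin almost surely, Lemma 3 shows that $\pi$ and $T$ are well defined. Let $\mathbb L=L^1((1+|t|^2)dt)$.

**Lemma 4.** *$\hat Z_n\overset d\to Z$ and $\hat\pi_n\overset d\to\pi$ in $\mathbb L$.*

*Proof.* On $|t|\le R$, the function $\hat Z_n$ depends only on the triples $(nU_{ni},w_i,\text{cell of }\xi_i)$ with $|nU_{ni}|\le LR$. By (4), (F3) and $n_0/n\to0$, these triples can be coupled to equal the corresponding triples of $\mathcal N$ with probability tending to one.

On that event, $\hat Z_n$ is $Z$ with $\hat\ell_g$ in place of $\ell_g$. By Lemma 2, the sum of $|\hat\ell_g^{1/2}-\ell_g^{1/2}|$ over the finitely many points with $|u|\le LR$ has mean tending to zero. Hence $\sup_{|t|\le R}|\hat Z_n-Z|\to0$ in probability. Let $R\to\infty$ and use (5). Normalization is continuous in $\mathbb L$ at $Z$, which gives the second claim. ∎

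Let $\mathbb P_t$ be the Poisson law with intensity $du\,\mu_{I(u+z_2^Tt\ge0)}(d\xi)$. Under $\mathbb P_t$, define $\pi$ as in (2), with $p_{I(u+z_2^Tt\ge0)}$ in the denominators. Changing positive denominators affects only the normalization, so $\pi$ is a function of the point configuration alone.

The map $(u,\xi)\mapsto(u+z_2^Tt,\xi)$ carries $\mathbb P_t$ to $\mathbb P_0$. Consequently,
$$\pi(t+\cdot)\text{ under }\mathbb P_t\text{ has the law of }\pi\text{ under }\mathbb P_0.\tag{6}$$

For $|t|\le R$, the intensities agree outside the window $|u|\le LR$ and have equal mass inside it. Take as reference the Poisson law with intensity $du\,d\mu$ inside the window and the common intensity outside. By (F2), the density of $\mathbb P_t$ is
$$\mathcal V(t)=C_R\prod_{|u|\le LR}p_{I(u+z_2^Tt\ge0)}(\xi).\tag{7}$$
On $|t|\le R$, this is proportional to $\pi(t)$.

**Lemma 5.** *Under $\mathbb P_0$, let $t^*$ have conditional density $\pi$. Then $\pi(t^*+\cdot)$ has the same law as $\pi$.*

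*Proof.* By (7), $\mathcal V(0)\pi(t)=\mathcal V(t)\pi(0)$, with both sides zero if either density vanishes. For a measurable functional $\Xi\ge0$, this identity and (6) give
$$\mathbb E_0[\pi(t)\,\Xi(\pi(t+\cdot))]=\mathbb E_t[\pi(0)\,\Xi(\pi(t+\cdot))]=\mathbb E_0[\pi(-t)\,\Xi(\pi)].$$
Integrate over $t$. ∎

### S.4 Proof of Theorem 1

The error $T_n=n(\hat\gamma-\gamma_n)$ is the mean of $\hat\pi_n$. Lemmas 2 and 4 give $T_n\overset d\to T$.

For the moments, let $0<\iota\le1$ and work on $\mathcal E_n$. We have $\hat Z_n=1$ on $|t|\le\iota$ unless some $|nU_{ni}|\le L\iota$, which has probability at most $C\iota$. By (5) and Markov's inequality,
$$P(|T_n|>R+1,\ \mathcal E_n)\le C\iota+C\iota^{-q/2}e^{-cR}.$$
The choice $\iota=e^{-cR/q}$ gives an exponential tail. Outside $\mathcal E_n$ we have $|T_n|\le Cn$, and $\mathcal E_n$ holds w.o.p. Hence all moments converge.

By Lemma 5, $T$ has the law of $T-t^*$. Therefore
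$$ET=0,\qquad\Gamma=E\int(t-T)(t-T)^T\pi(t)\,dt.\tag{8}$$
This proves (i).

Now consider the functionals
$$V_1(\pi)=\int_{\nu^Tt\le0}\pi(t)\,dt,\qquad V_2(\pi)=\int_{|t-T|\le|T|}\pi(t)\,dt,$$
where $T$ is the mean of the argument. Both are continuous on the densities in $\mathbb L$.

Given $\pi$, the value $V_1(\pi(t^*+\cdot))$ is the distribution function of $\nu^Tt^*$ evaluated at $\nu^Tt^*$. Likewise, $V_2(\pi(t^*+\cdot))$ is the distribution function of $|t^*-T|$ evaluated at $|t^*-T|$. Both distribution functions are continuous, so both values are uniform. By Lemma 5, $V_1(\pi)$ and $V_2(\pi)$ are uniform too.

Lemma 4 now gives (ii). It also gives the coverage in (iii), since the ball contains $\gamma_n$ if $V_2(\hat\pi_n)<1-\zeta$ and excludes it if $V_2(\hat\pi_n)>1-\zeta$. Finally, $\int|t-T_n|^2\hat\pi_n=O_p(1)$, so Chebyshev's inequality bounds the radius. ∎

### S.5 Proof of Theorem 2

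(i) A misclassified individual has $|U_i|\le L|\hat\gamma-\gamma_0|$. The expected number with $|U_i|\le R/n$ is at most $2LR$. By Theorem 1, the number misclassified is $O_p(1)$.

The vector $\sqrt n\{\hat\alpha_j-\alpha_0(s_j)\}$ minimizes the convex function
$$\mathcal Q_j(a)=\sum_i\big[\rho_\tau\big(y_i(s_j)-W_{i,\hat\gamma}^T\{\alpha_0(s_j)+a/\sqrt n\}\big)-\rho_\tau\big(y_i(s_j)-W_{i,\hat\gamma}^T\alpha_0(s_j)\big)\big].$$
Uniformly in $j$ and $|a|\le\log n$, replacing $\hat\gamma$ by $\gamma_0$ changes this by $O_p(n^{-1/2}\log n)$. After that replacement, the identity of Knight (1998) writes it as
$$-a^TH(s_j)\mathbb G_n(s_j)+\sum_i\int_0^{W_i^Ta/\sqrt n}\{I(e_{ij}\le u)-I(e_{ij}\le0)\}\,du.$$

The last sum has mean $a^TH(s_j)a/2+O(n^{-1/2}\log^3n)$. Its terms lie in $[0,Cn^{-1/2}\log n]$, so its variance is $O(n^{-1/2}\log^3n)$. By Bernstein's inequality, it deviates from its mean by $n^{-1/5}$ with probability at most $2\exp(-cn^{1/10}/\log^3n)$. It is also $C\sqrt n$-Lipschitz in $a$. A union bound over $j$ and a net of mesh $1/n$ gives, uniformly,
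$$\mathcal Q_j(a)=\tfrac12a^TH(s_j)a-a^TH(s_j)\mathbb G_n(s_j)+O_p(n^{-1/5}).$$

The eigenvalues of $H(s_j)$ are at least $c$ by Assumption 1(ii). Hoeffding's inequality gives $\max_j|\mathbb G_n(s_j)|=O_p(\sqrt{\log n})$. By convexity, the minimizers lie within $O_p(n^{-1/10})$ of $\mathbb G_n(s_j)$, uniformly in $j$.

(ii) The interpolation weights are bounded and reproduce polynomials of degree below $r$. By Taylor's formula, the interpolation error for $\alpha_0$ is at most $C\delta_m^{r-1/2}$ times the $L^2$ norm of $\alpha_0^{(r)}$ over an interval of length $2r\delta_m$. This is $o(n^{-1/2})$ uniformly in $s$, and the expansion follows from (i).

For fixed $s$, continuity of $\Sigma$ gives $\sum_j\omega_j(s)\mathbb G_n(s_j)=\mathbb G_n(s)+o_p(1)$. The central limit theorem yields the Gaussian limit.

For independence, fix $R$ and delete the training curves from $\mathbb G_n$. Replace each remaining curve with $|nU_i|\le LR$ by an independent draw conditioned on $|nU|>LR$. At fixed points $s$, this changes $\mathbb G_n$ by $o_p(1)$. The modified sum is independent of the training curves and of the replaced curves, and hence of $\hat Z_n$ restricted to $|t|\le R$. Let $n\to\infty$ and then $R\to\infty$, using (5). ∎

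### S.6 Proof of Theorem 3

(i) Theorem 1 holds along every sequence in $\mathcal P_n(M)$, which gives the upper bound.

For the lower bound, define
$$K_g^*(\cdot\mid u,w)=K_g(\cdot\mid u^*,w),\qquad u^*=\operatorname{sign}(u)(|u|-LM/n)_+ .$$
The map $u\mapsto u^*$ is 1-Lipschitz and fixes zero, and $x$ depends only on $w$. Hence $(\gamma_0+t/n,K^*)\in\mathcal P_n(M)$ for $|t|\le M$. If $K$ does not depend on $u$, then $K^*=K$.

Restrict to this submodel and reveal the entire sequences $Y_i$. The points $(nU_i,\xi_i)$ with $|nU_i|\le LM$ are sufficient, because no other label depends on $t$. Their intensity is
$$f(u/n\mid w)\,du\,P_w(dw)\,K_{I(u+z_2^Tt\ge0)}(dY\mid0,w).$$
By (F3), their law converges in total variation, uniformly in $t$, to the restriction of $\mathbb P_t$ to the window.

An estimate of $\nu^Tt$ may be projected onto $[-|\nu|M,|\nu|M]$, which makes the loss bounded. The lower limit of the minimax risk is therefore at least the Bayes risk in the Poisson model under the uniform prior on $|t|\le M$.

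By (7), the posterior is $\pi$ restricted to this ball and renormalized. Fix $R<M$. Keep only true values with $|t|\le M-R$ and posterior mass within distance $R$ of the true value. By (6), the Bayes risk is at least
$$(1-R/M)^q\ \mathbb E_0\min_a\int_{|t|\le R}(\nu^Tt-a)^2\pi(t)\,dt .$$
Let $M\to\infty$ and then $R\to\infty$. The minimum increases to the variance of $\nu^Tt$ under $\pi$, whose mean is $\nu^T\Gamma\nu$ by (8).

(ii) Take $t=2a\nu$. The samples under $\gamma_0$ and $\gamma_0+t/n$ can be coupled to coincide whenever no label changes. This has probability at least $(1-2L^2a/n)^n$. On that event, one of the two rescaled errors in direction $\nu$ has absolute value at least $a$. The portmanteau theorem gives $2P(|\nu^TS|\ge a)\ge e^{-2L^2a}$. ∎

### S.7 Proof of Proposition 1

The marginal errors are centred normal, with variances bounded above and below. Changing the scale by $\iota$ changes each event $\{y(s_j)\le a\}$ on a set of probability at most $C|\iota|$, uniformly in $a$. The assumptions follow, with constant $\phi_j$.

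The two boundary laws differ only through $y(0)$, which is $N(0,1)$ or $N(\theta,1)$ and is independent of the increments. Thus
$$\mathcal H(t)=f_0|t|(1-e^{-\theta^2/8})\le f_0|t|\theta^2/8.$$
Integrate the inequality $|t|\le|T|+|T-t|$ against $\sqrt{d\mathbb P_0\,d\mathbb P_t}$. Lemma 3, (6) and the Cauchy–Schwarz inequality give $|t|e^{-\mathcal H(t)}\le2\sqrt\Gamma$. With $t=8/(f_0\theta^2)$,
$$\Gamma\ge16e^{-2}f_0^{-2}\theta^{-4}\ge2f_0^{-2}\theta^{-4}.$$

Now let $K$ be known and $\gamma=t/n$ with $|t|\le M$. The sum of squared increments of a curve estimates its squared scale without bias and with variance $O(n^{-3})$. When $nz_1=u$ with $|u|\le M$, the two possible squared scales differ by at least $|u|/(2n)$. Choosing the nearer one mislabels the curve with probability at most $\min\{1,C/(nu^2)\}$. Hence all curves in this window are labelled correctly with probability tending to one, uniformly in $t$.

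Estimate $t$ by the midpoint of the values in $[-M,M]$ compatible with these labels, or by zero if there are none. The loss is bounded. When the labels are correct, it is at most one quarter of the sum of the squared distances from $t$ to the two endpoints. These distances are asymptotically truncated exponential variables with rate $f_0$. The limiting risk is therefore at most $f_0^{-2}$. ∎

### S.8 Proof of Theorem 4

The function $\bar G(u)=G(L-|u|)$ is integrable, and it bounds $|G(u+z_2^Tt)-I(u\ge0)|$ for $|t|\le1$. Let $\mathcal L_0$ be the unsmoothed criterion, and put
$$\Psi_n(a,t)=h^{-1}\{\mathcal L_h(\alpha_0+a,\gamma_0+ht)-\mathcal L_0(\alpha_0+a,\gamma_0)\}.$$
Since $\rho_\tau$ is Lipschitz, the following bounds hold for $|t|\le1$:
$$|\Psi_n(a,t)|\le\frac{C(1+\bar a)}{nh}\sum_i\bar G(U_i/h),\tag{9}$$
$$|\Psi_n(a,t)-\Psi_n(0,t)|\le\frac C{nh}\sum_i\min\{\bar a,(1+\bar a)\bar G(U_i/h)\}.\tag{10}$$

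*Step 1: removing the estimated coefficients.* Set $a=\hat\alpha_h-\alpha_0$ and $\hat t=(\hat\gamma_h-\gamma_0)/h$, and work on the event $|\hat t|\le1$. Compare the penalized criterion with its value at $(\alpha_0,\gamma_0)$. By (9),
$$\mathbb M_n(a,\gamma_0)\le O(\lambda)+O_p(h)(1+\bar a).$$
Lemma 1 then gives $\bar a\le\iota_n$ outside an event of vanishing probability, for some constants $\iota_n\to0$. Since $\int\min(\iota_n,\bar G)\to0$, inequality (10) gives
$$\sup_{|t|\le1}|\Psi_n(a,t)-\Psi_n(0,t)|=o_p(1).$$

*Step 2: a direction of descent.* For fixed $t$, the variance of $\Psi_n(0,t)$ is $O(1/(nh))$. Substitute $U=hu$ and use dominated convergence:
$$E\Psi_n(0,t)=\frac1m\sum_jE[f(0\mid w)\Upsilon_j(z_2^Tt)]+o(1),$$
where
$$\Upsilon_j(d)=\int_{-\infty}^d\Omega_j(\Delta_jG(u))\,du+\int_d^\infty\Omega_j(\Delta_j\{G(u)-1\})\,du .$$
The derivatives $\Upsilon_j'$ are equicontinuous over $j$ and $w$, and
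$$\Upsilon_j'(0)=\Omega_j(\Delta_j/2)-\Omega_j(-\Delta_j/2).$$
If $t_1$ is a sufficiently small positive multiple of $-B$, there is thus $c_1>0$ with
$$\Psi_n(0,t_1)\le\Psi_n(0,0)-c_1+o_p(1).$$

*Step 3: comparison near zero.* For $c_0\le1$, monotonicity of $G$ gives
$$\sup_{|t|\le c_0}|\Psi_n(0,t)-\Psi_n(0,0)|\le\frac C{nh}\sum_i\{G(U_i/h+Lc_0)-G(U_i/h-Lc_0)\}.$$
The right side has mean at most $Cc_0$ and variance $O(1/(nh))$. Choose $c_0$ so that this mean is below $c_1/2$.

On the event $|\hat t|\le c_0$, the three steps give $\Psi_n(a,t_1)<\Psi_n(a,\hat t)$, except with vanishing probability. The penalty does not involve $\gamma$, so this contradicts the minimality of $\hat\gamma_h$. Hence $P(|\hat t|\le c_0)\to0$. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72, 1445–1480.

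Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society B* 74, 267–286.

Guan, X., Li, Y., Liu, X. and You, J. (2025a). Change-plane analysis in functional response quantile regression. arXiv:2503.07332.

Guan, X., Li, Y., Liu, X. and You, J. (2025b). Subgroup learning in functional regression models under the RKHS framework. arXiv:2503.01515.

Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

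Liu, Y., Li, M. and Morris, J. S. (2020). On function-on-scalar quantile regression. arXiv preprint.

Mukherjee, D., Banerjee, M., Mukherjee, D. and Ritov, Y. (2020). Asymptotic normality of a change plane estimator in fixed dimension with near-optimal rate. arXiv:2001.06955.

Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

Reiss, R.-D. (1993). *A Course on Point Processes*. Springer.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* 141, 704–735.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, P. (2012). Likelihood estimation and inference in threshold regression. *Journal of Econometrics* 167, 274–294.

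Yu, P. (2015). Adaptive estimation of the threshold point in threshold regression. *Journal of Econometrics* 189, 83–100.

Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics* 39, 953–971.
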